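# A Fourth-Root Law for Multi-Server FL with Dynamically Associated Overlapping Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-server federated learning (FL), a client covered by several edge servers (ESs) can train with whichever server reaches it first. FedOC combines this rule with data-weighted averaging between neighboring ESs, so that cloud aggregation can be made rare or dropped. The averaging weights then change in every round and have no common stationary distribution. We determine how much change of this kind a network tolerates. Our main theorem holds for every lazy reversible Markov chain with spectral gap $\gamma$: if its edge weights are perturbed arbitrarily in every step by a relative amount at most $c\gamma^{1/4}$, it still mixes at rate $\Omega(\gamma)$. This threshold is sharp up to the constant. For FedOC with overlap fraction $\rho$ and cloud interval $\kappa$, we deduce a non-convex convergence bound under arbitrary server selection. Selection contributes an error floor of order $\zeta^2(\rho^2+\rho^4\min\{\kappa,1/\gamma\})$, where $\zeta^2$ measures data heterogeneity, and we prove a matching lower bound. The cloud is therefore needed once in about $\rho^{-4}$ rounds, however large the network is. Without it, the worst-case consensus time of a loop of $L$ cells is of order $L^2e^{\Theta(\rho^2L)}$. On a chain, a round-robin broadcast order concentrates the learned objective on $O(\rho^{-2})$ cells.

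## I. Introduction

Federated learning trains a shared model on data that stay with the clients [2]. When the clients are spread over a large area, communication with a cloud server (CS) becomes the bottleneck. Hierarchical FL inserts ESs between the clients and the CS [3], but it still needs the CS to combine different cells.

In dense deployments the cells overlap, and the overlapping clients (OCs) offer another route between ESs. Ji *et al.* [1] use them in two ways in FedOC. Some OCs relay models, so that each ES can average over the adjacent cells in proportion to their data volumes. In addition, every OC follows the *fastest selection strategy*: it trains from the first edge model it receives. Their experiments with three and four cells suggest that this works even without a cloud. Their analysis treats three cells, a fixed assignment of OCs and periodic cloud aggregation. It leaves open the question that motivates the design: in a large network with dynamic selection, when can the OCs replace the cloud?

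The difficulty is that moving clients change the averaging weights. Each round uses a reversible stochastic matrix, but its stationary distribution depends on the round. Products of such matrices can behave very differently from their factors. Suppose the weights move by a relative amount $a$ around those of a matrix with spectral gap $\gamma$. Changing the norm at each step proves stability for $a\ll\gamma$, and an energy estimate reaches $a\ll\gamma^{1/2}$. We show that the true threshold is $\gamma^{1/4}$. Our contributions are the following.

- We prove that any $t$-step product of such matrices is within $O(a\log(e\tau)+a^2\sqrt\tau)$ of the unperturbed power, where $\tau=\min\{t,1/\gamma\}$. The graph and the speed of the fluctuations are unrestricted (Theorem 1).
- We prove convergence of FedOC for any number of cells, arbitrary selection and non-convex losses, with or without a cloud (Theorem 2). A matching lower bound determines the required cloud interval (Theorem 3).
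- We describe what happens beyond the threshold. The worst-case consensus time of a loop is of order $L^2e^{\Theta(\rho^2L)}$ (Theorem 4). On a chain, the weights of the cells become exponentially unequal, even when the rounds are independent and identically distributed (Theorem 5).

Section II reviews related work. Sections III and IV give the model and the algorithm. Section V states the general results, Section VI shows that they are sharp, and Section VII concludes. The proofs are in the Appendix.

## II. Related Works

Overlapping coverage was used for FL in FedMes [4], where an OC averages the models of all ESs that cover it. Qu *et al.* [5] extended its analysis to non-convex losses. The theory of decentralized SGD allows changing topologies when the mixing matrices are doubly stochastic [6]. FedOC's matrices are not, so it may optimize a reweighted objective. Wang *et al.* [7] studied such objective inconsistency for a single server.

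For products of changing reversible matrices, polynomial mixing bounds are known when the stationary distribution is fixed [8], [9] or the underlying measure is monotone in time [10]. Saloff-Coste and Zúñiga [11] obtained bounds under a stability hypothesis, namely that the law of the chain stays comparable to a fixed measure. They stressed that this hypothesis is hard to verify. They asked for merging and stability estimates in terms of the size of a time-dependent perturbation, and singled out the path as a test case [11, Problems 4.1 and 4.2].

Perturbations of constant size can destroy stability [11], make a walk ballistic [12], [13], and make consensus exponentially slow [8]. Huang [14] answered the question about merging on the path in the negative. The mechanism is the ratchet effect of physics, where currents quadratic in the amplitude of a periodic drive are familiar [15]. Our lower bounds use this mechanism.

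To our knowledge, the new points are the upper bound, which shows that no perturbation on any graph accumulates faster than a ratchet, and the resulting sharp threshold. The proof combines Duhamel's formula with a small-gain argument [16]. The passage to learning uses Kolmogorov's absolute probability sequences (see [11]) and a descent analysis of the kind used in [6].

## III. System Model

### A. Federated Learning Basics

Client $k\in\{1,\dots,K\}$ has data volume $n^{(k)}$ and loss $\ell_k$. Put $N=\sum_kn^{(k)}$, $d_k=n^{(k)}/N$ and $d_{\max}=\max_kd_k$. The goal is to minimize

$$\ell(\boldsymbol w)=\sum_{k}d_k\,\ell_k(\boldsymbol w).$$

### B. Network Architecture: Overlapping Cells With Changing Volumes

There are $L\ge2$ ESs. We write $j\sim l$ if $j=l$ or the two cells are joined by a relay, and we assume that this graph is connected. In round $r$, each client attaches to one ES that covers it. We call the sequence of attachments the *selection*.

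Let $N_r(l)$ be the data volume attached to ES $l$, and put

$$S_r(l)=\sum_{j\sim l}N_r(j),\qquad m_r(l)=N_r(l)/N.$$

We also fix positive nominal volumes $\bar N(l)$ with sum $N$, and define $\bar S$ and $m$ from them in the same way.

**Table I. Frequently used notation**

| Notation | Description |
|---|---|
| $\rho$ | Largest relative change of a cell's volume |
| $W_r,\ W$ | Averaging matrix of round $r$, and nominal matrix |
| $\pi,\ \gamma$ | Stationary distribution and absolute spectral gap of $W$ |
| $\kappa$ | Cloud interval, with $\kappa=\infty$ if there is no cloud |
| $p_r(l)$ | Influence of cell $l$ in round $r$ |

Distributions are row vectors and functions are column vectors. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the norm and the operator norm of $L^2(\pi)$. The projection $Q=I-\mathbf 1\pi$ removes the mean, so $\gamma=1-\|QW\|$.

## IV. FedOC Under Dynamic Selection

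### A. Algorithm Description

All ESs start from the same model $\boldsymbol w_0$. Round $r=0,1,\dots$ has three stages.

1. Each client takes the model $\boldsymbol w_r^{(l)}$ of the ES it is attached to, and runs $E$ steps of SGD with step size $\eta$.
2. Each ES averages the results of its attached clients in proportion to their data volumes.
3. The new edge models are obtained by applying a matrix $M_r$ to these cell averages.

If $\kappa$ divides $r+1$, the CS aggregates and $M_r=\mathbf 1m_r$. Otherwise $M_r=W_r$, where

$$W_r(l,j)=\frac{N_r(j)}{S_r(l)}\,\mathbf 1\{j\sim l\}.\tag{1}$$

The nominal matrix $W$ is given by (1) with $\bar N$ in place of $N_r$.

Rule (1) is the form in which FedOC is analyzed in [1, Eq. (13)], with every client counted in one cell. It agrees with the relay protocol [1, Eq. (7)] when relays only forward models. We do not model the separate weight that the protocol gives to a relay's own update.

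### B. Influence Analysis

For a run of $R$ rounds, define

$$p_R=\pi,\qquad p_r=p_{r+1}M_r.\tag{2}$$

The *influence* $p_r(l)$ is the weight with which the update of cell $l$ in round $r$ enters the final average model. The correct weight would be $m_r(l)$. We measure the error, and its static counterpart, by

$$\chi_r^2=\sum_l\frac{(p_r(l)-m_r(l))^2}{m_r(l)},\qquad \chi_{\rm st}^2=\sum_l\frac{(m(l)-\pi(l))^2}{\pi(l)}.$$

Since $\pi\propto\bar N\bar S$, the static term vanishes for equal cells on a regular graph.

## V. Theoretical Results

The first result is independent of FL. A symmetric nonnegative weight function $g$ on a finite set defines a reversible matrix $W(l,j)=g(l,j)/\sum_ig(l,i)$.

**Theorem 1 (fourth-root law).** *Let $W$ be irreducible with $W(l,l)\ge\nu>0$ for all $l$. Let $W_0,W_1,\dots$ be defined by any symmetric weights $g_0,g_1,\dots$ with $|g_r-g|\le ag$ entrywise, and put $\Phi_t=W_{t-1}\cdots W_0$. There are $c,C>0$, depending only on $\nu$, such that the following hold.*

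*(i) If $t\ge1$, $\tau=\min\{t,1/\gamma\}$ and $a^4\tau\le c$, then $\|\Phi_t\|\le2$ and*

$$\|\Phi_t-W^t\|\le C\big(a\log(e\tau)+a^2\sqrt\tau\big).\tag{3}$$

*(ii) If $a^4\le c\gamma$, then $\|Q\Phi_t\|\le Ce^{-\gamma t/3}$ for all $t$.*

*(iii) Suppose $W$ is a random walk on a finite abelian group whose nonzero step probabilities are at least $\nu$. Then (i) also holds in the operator norms of $L^1(\pi)$ and $L^\infty$, with $1/\gamma$ replaced by the mixing time $t_{\rm mix}=\min\{t:\|QW^t\|_\infty\le e^{-2}\}$.*

*Proof.* See Appendix A. ∎

Part (ii) shows that any two rows of $\Phi_t$ merge in total variation within $O(\gamma^{-1}\log(e/\min_l\pi(l)))$ steps, as for the unperturbed chain. By duality, part (iii) bounds $|(\pi\Phi_t)(l)/\pi(l)-1|$ by the right side of (3) at every vertex. This is the stability property of [11], and it covers loops and square or hexagonal tori.

We now return to FedOC and make three assumptions.

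**Assumption 1.** *For all $r,l,j$, we have $|N_r(l)-\bar N(l)|\le\rho\bar N(l)$ and $\bar N(l)\ge\nu\bar S(j)$, where $\rho\le1/10$ and $\nu>0$.*

**Assumption 2.** *Each $\ell_k$ is $\lambda$-smooth, and $\Delta=\ell(\boldsymbol w_0)-\inf\ell$ is finite. Moreover, $\sum_kd_k|\nabla\ell_k(\boldsymbol w)-\nabla\ell(\boldsymbol w)|^2\le\zeta^2$ for all $\boldsymbol w$.*

**Assumption 3.** *Stochastic gradients are unbiased, have variance at most $\sigma^2$, and use independent samples. The selection is independent of these samples.*

Suppose each OC is covered by two ESs and counts half toward each nominal volume. Then every selection satisfies the first inequality of Assumption 1, with $\rho$ the largest share of a nominal volume that comes from OCs. The second inequality says that degrees are bounded and cell sizes are comparable.

The matrix (1) comes from the weights $g_r(l,j)=N_r(l)N_r(j)\mathbf 1\{j\sim l\}$, so Theorem 1 applies with $a=3\rho$. In statements about FedOC we put

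$$\tau=\min\{\kappa,1/\gamma\}.$$

The constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on $\nu$.

**Lemma 1.** *Suppose Assumption 1 holds and $\rho^4\tau\le c$. Then $\|p_r/\pi\|\lesssim1$ and $\chi_r\lesssim1$ for all $r$, and*

$$\frac1R\sum_{r<R}\chi_r^2\lesssim\chi_{\rm st}^2+\rho^2+\rho^4\tau.$$

**Theorem 2.** *Suppose Assumptions 1–3 hold, $\rho^4\tau\le c$ and $\lambda\eta E\tau\le c$. Then, for every selection,*

$$\begin{aligned}\frac1R\sum_{r<R}\sum_lm(l)\,\mathbb E|\nabla\ell(\boldsymbol w_r^{(l)})|^2\lesssim{}&\frac{\Delta}{\eta ER}+\lambda\eta d_{\max}\sigma^2+\lambda^2\eta^2E\big(\tau\sigma^2+E\tau^2\zeta^2\big)\\&+\zeta^2\big(\chi_{\rm st}^2+\rho^2+\rho^4\tau\big).\end{aligned}\tag{4}$$

*Proof.* See Appendix B for both statements. ∎

The first line of (4) vanishes as $R\to\infty$ when $\eta$ is of order $R^{-1/2}$. After tuning, its leading term is $\sqrt{\lambda\Delta\sigma^2d_{\max}/(ER)}$, which gives linear speedup for clients of comparable size. The second line is an error floor. Its last term is the only one that grows with the cloud interval and with the relaxation time $1/\gamma$.

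## VI. Performance Evaluation

Our evaluation is analytical. We construct broadcast orders under which the fastest selection strategy attains the bounds above.

### A. Setup

Consider a loop or a chain of $L$ cells, where $L$ is a multiple of 4 and $\rho>0$ is below a small absolute constant. Each overlapping region holds volume $\rho$. The local clients of a cell hold $1-\rho$, or $1-\rho/2$ at an end of the chain. Thus $\bar N\equiv1$ and $\nu=1/3$. On the loop, $\chi_{\rm st}=0$ and $\gamma\asymp L^{-2}$.

In this section, $p_r$ denotes the common limit of the rows of $M_t\cdots M_r$ as $t\to\infty$. The convergence is geometric, because any $L$ consecutive matrices have a product with entries bounded below in terms of $L$. The limits satisfy $p_r=p_{r+1}M_r$.

Let $h$ be an integer function on the ESs that changes by $\pm1$ between neighbors. In the *round-robin order* for $h$, ES $l$ broadcasts in slot $(h(l)+r)\bmod3$ of round $r$. Each OC joins the earlier of its two ESs. Every ES is first, second and third equally often, and the slots may be arbitrarily close in time.

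Call $l$ *regular* if $l-2,\dots,l+2$ exist and $h$ is monotone on them. Define 3-periodic functions $U$ and $b$, and a corrected height $H_r$, by

$$(U(0),U(1),U(2))=(1,0,-1),\qquad b(i)=\tfrac\rho3\big(U(i+1)-U(i-1)\big),\qquad H_r(l)=h(l)+b(h(l)+r).$$

**Lemma 2.** *At every regular $l$,*

$$(W_rH_{r-1})(l)=H_r(l)+\rho^2/3.$$

*Proof.* For $j\sim l$ we have $N_r(j)=1+\rho U(h(j)+r)$. All three residues occur, so $S_r(l)=3$ and $(W_rh)(l)=H_r(l)$. Since $(b(0),b(1),b(2))=\frac\rho3(1,-2,1)$, the correction contributes $\frac13\sum_{i=0}^2(1+\rho U(i))\,b(i-1)=\rho^2/3$. ∎

Thus influence is carried toward larger $h$ at speed $\rho^2/3$. Over $\tau$ rounds it travels a distance of order $\rho^2\tau$, while diffusion spreads it over $\sqrt\tau$. The two are comparable when $\rho^4\tau\asymp1$.

### B. Impact of $\kappa$

**Theorem 3.** *On the loop, let $2\le\kappa\le\infty$. There are a periodic broadcast order and losses $\ell_k(w)=\frac12(w-\theta_k)^2$ that satisfy Assumptions 1–3 with $\sigma=0$ and have the following property. As $r\to\infty$ and then $\eta\to0$, all edge models approach a point $w^\circ$ with*

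$$|\nabla\ell(w^\circ)|^2\ge c\,\zeta^2\min\{1,\ \rho^2+\rho^4\tau\}.$$

*Proof.* See Appendix C. ∎

On loops, the floor in (4) is therefore tight throughout the range of Theorem 2. Outside that range, the error can be a constant fraction of $\zeta^2$.

This settles the choice of $\kappa$ up to constants. Suppose we want a floor of order $\varepsilon\zeta^2$, where $\chi_{\rm st}^2+\rho^2\le\varepsilon\le c$. If $\rho^4\le\varepsilon\gamma$, no cloud is needed. Otherwise an interval of order $\varepsilon/\rho^4$ suffices on every network satisfying Assumption 1, and on long loops no larger order suffices.

### C. Cloud-Free Operation

Let $T_{\rm con}$ be the least $t$ such that any two rows of $\Phi_t$ are within total variation distance $1/2$, for every volume sequence allowed by Assumption 1.

**Theorem 4.** *On the loop,*

$$cL^2e^{c\rho^2L}\le T_{\rm con}\le CL^2e^{C\rho^2L}.$$

*If $\rho^2L\ge C$, a round-robin order has $\|Q\Phi_t\|\ge1/3$ for all $t\le cL^2e^{c\rho^2L}$.*

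*Proof.* See Appendix D. ∎

The last statement shows that the condition $a^4\le c\gamma$ in Theorem 1(ii) is sharp up to the constant. The bounds also show that worst-case consensus takes polynomial time exactly when $\rho=O(\sqrt{\log L/L})$.

We finish with the chain, which is the topology of [1].

**Theorem 5.** *On the chain with $\kappa=\infty$, the following hold.*

*(i) Under the round-robin order for $h(l)=l$, for all $r$ and all $d\ge1$,*

$$\sum_{l\le L-d}p_r(l)\le5e^{-\rho^2d/100}.$$

*(ii) If the attachments are i.i.d. across rounds, then $\bar p=\mathbb Ep_r$ satisfies*

$$\max_{l,j}\log\frac{\bar p(l)}{\bar p(j)}\le C(1+\rho^3L).$$

*Some i.i.d. broadcast order makes the left side at least $\rho^3L/36-C$.*

*Proof.* See Appendix E. ∎

The order in (i) cycles through three assignments. Any one of them, held fixed, weights all but the four outermost cells in exact proportion to their data. Cycling through them leaves almost all the influence on $O(\rho^{-2})$ cells. Independent rounds weaken the effect from second to third order in $\rho$, but they do not remove it. In both cases the effect accumulates along the chain, so it is consistent with the good results reported for three and four cells.

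## VII. Conclusion

Reversible averaging tolerates arbitrary fluctuations of its weights up to the fourth root of the spectral gap, and in general no further. For FedOC, this gives a convergence guarantee under the fastest selection strategy and a sharp rule for using the cloud. It can be dropped when $\rho^4\ll\gamma$, and otherwise the worst case calls for it at intervals of order $\rho^{-4}$.

The lower bounds concern rule (1), which normalizes by the current data volumes. They do not apply to protocols with fixed mixing weights. We have also treated the broadcast order as given, and have not determined which orders a particular latency model generates.

## Appendix

### A. Proof of Theorem 1

**Factorization.** Give each ordered pair $(l,j)$ the mass $\pi(l)W(l,j)/2$, and define $(Bx)(l,j)=x(j)-x(l)$. The adjoint is

$$(B^*v)(l)=\tfrac12\sum_jW(l,j)\big(v(j,l)-v(l,j)\big).$$

Both operators have norm at most 2 on every $L^p$, and $A:=I-W=B^*B$.

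Let $F_s$ be multiplication by $g_s/g-1$ on pairs. Let $D_s$ be multiplication by $\sum_jg(l,j)/\sum_jg_s(l,j)-1$ on vertices. We may assume $a\le1/2$, so their norms are at most $a$ and $2a$. Because $g_s$ is symmetric,

$$I-W_s=(I+D_s)B^*(I+F_s)B.\tag{5}$$

**Smoothing estimates.** Put $k_i(s)=(s+1)^{-i/2}$. We claim that

$$\|BW^s\|+\|W^sB^*\|\lesssim k_1(s)\tag{6}$$

in $L^2$, and also in $L^1$ and $L^\infty$ under the hypothesis of (iii).

Every eigenvalue $\mu$ of $W$ is at least $-1+2\nu$, so

$$1-\mu\le(1-|\mu|)/\nu.\tag{7}$$

Hence, in $L^2$, we have $\|BW^s\|^2=\max_\mu(1-\mu)\mu^{2s}\lesssim1/(s+1)$. The operator $W^sB^*$ is the adjoint of $BW^s$.

In case (iii), fix a possible step $z\ne0$. With probability $2\nu$, a step can be drawn uniformly from $\{0,z\}$. Given that $n$ steps are drawn this way, their sum is $z$ times a $\mathrm{Bin}(n,1/2)$ variable. A shift by $z$ changes its law by $O((n+1)^{-1/2})$ in $\ell^1$. Averaging over $n\sim\mathrm{Bin}(s,2\nu)$ gives $O(k_1(s))$. Thus $l\mapsto(BW^sx)(l,l+z)$ is the convolution of $x$ with a kernel of $\ell^1$ norm $O(k_1(s))$. This bounds $BW^s$ on every $L^p$, and duality bounds $W^sB^*$.

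For the rest of this proof, $\|\cdot\|$ is any of the norms in which (6) holds. Splitting $W^s$ into nearly equal powers, and using $AW^{i+j}=(W^iB^*)(BW^j)$, gives

$$\|AW^s\|+\|BW^sB^*\|\lesssim k_2(s),\qquad\|AW^sB^*\|\lesssim k_3(s).\tag{8}$$

**Finite horizon.** Put $\Lambda=\log(et)$ and $\epsilon_t=a\Lambda+a^2\sqrt t$. Since $\Lambda\le2t^{1/4}$, the quantity $\epsilon_t$ is small whenever $a^4t$ is small. We show that in this case

$$\|\Phi_t-W^t\|\lesssim\epsilon_t.\tag{9}$$

Let $\|x_0\|=1$ and $x_{s+1}=W_sx_s$. Put $y_s=\|Bx_s\|$ and $z_s=\|Ax_s\|$. By (5),

$$x_{s+1}=Wx_s-u_s-B^*v_s,\qquad v_s=F_sBx_s,\qquad u_s=D_s(Ax_s+B^*v_s).$$

The forcing terms satisfy

$$\|v_s\|\le ay_s,\qquad\|u_s\|\le2az_s+4a^2y_s.\tag{10}$$

Unrolling the recursion gives

$$x_s=W^sx_0-\sum_{i<s}W^{s-1-i}(u_i+B^*v_i).\tag{11}$$

Put $f_0=1$ and $f_{i+1}=\|u_i\|$. For sequences on $\{0,\dots,t\}$, write $(k*y)_s=\sum_{i\le s}k(s-i)y_i$, and let $|\cdot|_1$ and $|\cdot|_\infty$ denote the sum and the maximum. Applying $B$ and $A$ to (11), and using (6), (8) and (10), we obtain

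$$y\lesssim k_1*f+a\,k_2*y,\qquad z\lesssim k_2*f+a\,k_3*y.\tag{12}$$

The kernels satisfy

$$|k_1|_1\lesssim\sqrt t,\qquad|k_2|_1\lesssim\Lambda,\qquad|k_3|_1\lesssim1,\qquad|k_1*k_1|_\infty\lesssim1.$$

Since $a\Lambda$ is small, summing (12) gives $|y|_1\lesssim\sqrt t\,|f|_1$, and then $|z|_1\lesssim(\Lambda+a\sqrt t)|f|_1$. By (10),

$$|f|_1-1\le2a|z|_1+4a^2|y|_1\lesssim\epsilon_t|f|_1.$$

Therefore $|f|_1\le2$ and $\sum_{i<t}\|u_i\|\lesssim\epsilon_t$.

Next convolve the first inequality of (12) with $k_1$. This gives $|k_1*y|_\infty\lesssim|f|_1+a\Lambda|k_1*y|_\infty$, so $|k_1*y|_\infty\lesssim1$. Now (11) yields

$$\|x_t-W^tx_0\|\lesssim\sum_{i<t}\|u_i\|+a(k_1*y)_t\lesssim\epsilon_t,$$

which proves (9).

**All times.** Let $T=\lceil2/\gamma\rceil\le3/\gamma$ in $L^2$, and let $T=t_{\rm mix}$ in case (iii). Then $\|QW^T\|\le e^{-2}$. For $L^1$, this uses the self-adjointness of $QW^T$. For $t\le T$, (9) gives (3).

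Suppose now that $a^4T$ is small. Cut $\Phi_t$ into blocks $\Psi_1,\Psi_2,\dots$ of length $T$, the last possibly shorter, ending at times $t_1,t_2,\dots$. Put $t_0=0$. By (9), full blocks satisfy $\|Q\Psi_i\|\le e^{-1}$, and the last block has norm at most 2. Stochastic matrices fix constants, so $Q\Psi_i=Q\Psi_iQ$. Hence $\|Q\Phi_t\|\lesssim e^{-t/T}$, which proves (ii).

A difference of stochastic matrices annihilates constants, so

$$\Phi_t-W^t=\sum_iW^{t-t_i}\big(\Psi_i-W^{t_i-t_{i-1}}\big)Q\Phi_{t_{i-1}}.$$

The $i$th term has norm $O(\epsilon_Te^{-i})$, and summing gives (3). For small $c$, the right side of (3) is at most 1, so $\|\Phi_t\|\le2$. This proves (i) and (iii). ∎

### B. Proofs of Lemma 1 and Theorem 2

By Assumption 1, the distributions $\pi$, $m$ and $m_r$ agree up to constant factors, and $\|m_r/\pi-1\|\lesssim\chi_{\rm st}+\rho$.

**Proof of Lemma 1.** The recursion (2) starts from $\pi$ and restarts from $m_r$ at every cloud round. This divides $\{0,\dots,R\}$ into segments of at most $\kappa$ indices.

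Fix a segment of $n$ indices. Let $f_0,\dots,f_{n-1}$ be its densities $p_r/\pi$ in order of decreasing $r$, and put $q_s=f_s-1$. Then $\|f_0\|\lesssim1$ and $\|q_0\|\lesssim\chi_{\rm st}+\rho$. Densities evolve by the adjoint matrices, so Theorem 1(i) gives $\|f_s\|\lesssim1$. This proves the two uniform bounds.

Put $a=3\rho$. After reindexing, the adjoint of (5) gives

$$q_{s+1}=Wq_s-Au_s-B^*v_s,\qquad u_s=D_sf_s,\qquad v_s=F_sB(q_s+u_s).$$

Write $[x]=(n^{-1}\sum_{s<n}\|x_s\|^2)^{1/2}$. Then $[u]\lesssim a$ and $[v]\lesssim a[Bq]+a^2$.

Put $n'=\min\{n,1/\gamma\}\le\tau$. By (7), every eigenvalue $\mu$ satisfies

$$\sum_{s<n}(1-\mu)^{i/2}|\mu|^s\lesssim\begin{cases}\sqrt{n'},&i=1,\\1,&i=2,3,\end{cases}\qquad\sum_{s<n}(1-\mu)\mu^{2s}\lesssim1.$$

By polar decomposition, $B$ is a partial isometry times $A^{1/2}$. Unroll the recursion and apply Young's convolution inequality in each eigenspace. This gives

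$$[Bq]\lesssim\|q_0\|/\sqrt n+[u]+[v],\qquad[q]\lesssim\|q_0\|+[u]+\sqrt{n'}\,[v].$$

Since $a$ is small, the first bound implies $[v]\lesssim a\|q_0\|/\sqrt n+a^2$. The second then gives $[q]\lesssim\chi_{\rm st}+\rho+\rho^2\sqrt\tau$. Finally, $\chi_r\lesssim\|p_r/\pi-1\|+\chi_{\rm st}+\rho$. Summing the squares over all segments proves the lemma. ∎

**Proof of Theorem 2.** Condition on the selection, so that $M_r$ and $p_r$ are deterministic. Put $\beta=\eta E$, $x_r(l)=\boldsymbol w_r^{(l)}$ and $\hat x_r=p_rx_r$.

Let $\boldsymbol w_{k,i}$, for $0\le i<E$, be the local iterates of client $k$ in round $r$. Its total update is $-\beta(J_k+\xi_k)$, where $J_k$ is the average of the gradients $\nabla\ell_k(\boldsymbol w_{k,i})$ and $\xi_k$ is the average noise. Given the earlier rounds, the $\xi_k$ are independent and centered, with $\mathbb E|\xi_k|^2\le\sigma^2/E$. Define

$$G_r=\mathbb E|\nabla\ell(\hat x_r)|^2,\qquad X_r=\mathbb E\|Qx_r\|^2,\qquad Z_r=\sum_kd_k\max_i\mathbb E|\boldsymbol w_{k,i}-\hat x_r|^2.$$

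*Local drift.* We have $\hat x_r-\pi x_r=p_rQx_r$. Lemma 1 therefore gives $\sum_lm_r(l)|x_r(l)-\hat x_r|^2\lesssim\|Qx_r\|^2$.

Split $\boldsymbol w_{k,i}-\hat x_r$ into the initial offset, $i$ steps along $\nabla\ell_k(\hat x_r)$, the changes of this gradient, and the noise. The third part contributes $O(\beta^2\lambda^2Z_r)$ to $Z_r$ and can be absorbed. Thus

$$Z_r\lesssim X_r+\beta^2(G_r+\zeta^2+\sigma^2/E).\tag{13}$$

*Disagreement.* We have $\|QM_{r-1}\cdots M_s\|\lesssim e^{-(r-s)/(3\tau)}$. Indeed, the left side is zero if the product contains a cloud round. Otherwise $r-s<\kappa$, and we use Theorem 1(i) if $\tau=\kappa$ and Theorem 1(ii) if $\tau=1/\gamma$.

Now unroll $Qx_r$ as a sum of past updates. Subtracting $\nabla\ell(\hat x_s)$ from every cell average of the $J_k$ in round $s$ does not change this sum. The remaining vector has mean squared norm $O(\lambda^2Z_s+\zeta^2)$. The noise terms of different rounds are orthogonal. Hence

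$$\sum_{r<R}X_r\lesssim\beta^2\tau^2\sum_{r<R}(\lambda^2Z_r+\zeta^2)+R\beta^2\tau\sigma^2/E.$$

Since $\lambda\beta\tau\le c$, combining this with (13) gives

$$\sum_{r<R}(X_r+Z_r)\lesssim\beta^2\sum_{r<R}G_r+R\beta^2(\tau^2\zeta^2+\tau\sigma^2/E).\tag{14}$$

*Descent.* By (2),

$$\hat x_{r+1}=\hat x_r-\beta\sum_k\omega_k(J_k+\xi_k),$$

where $\omega_k=d_kp_r(l)/m_r(l)$ for a client attached to ES $l$. These weights satisfy $\sum_k\omega_k=1$ and $\sum_k(\omega_k-d_k)^2/d_k=\chi_r^2$. In particular, $\sum_k\omega_k^2\le d_{\max}(1+\chi_r^2)$.

Put $J=\sum_k\omega_kJ_k$. With all gradients evaluated at $\hat x_r$,

$$J-\nabla\ell=\sum_k\omega_k(J_k-\nabla\ell_k)+\sum_k(\omega_k-d_k)(\nabla\ell_k-\nabla\ell).$$

By Cauchy–Schwarz, $\mathbb E|J-\nabla\ell|^2\le2(1+\chi_r^2)\lambda^2Z_r+2\chi_r^2\zeta^2$.

We now use smoothness, the identity $2\langle\nabla\ell,J\rangle=|\nabla\ell|^2+|J|^2-|J-\nabla\ell|^2$, and the bounds $\lambda\beta\le1/2$ and $\chi_r\lesssim1$. They give

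$$\mathbb E\ell(\hat x_{r+1})\le\mathbb E\ell(\hat x_r)-\tfrac\beta2G_r+C\beta(\lambda^2Z_r+\chi_r^2\zeta^2)+C\lambda\beta^2d_{\max}\sigma^2/E.$$

Sum over $r$, insert (14) and Lemma 1, and absorb the term $\lambda^2\beta^2\sum_rG_r$. This bounds $R^{-1}\sum_rG_r$ by a constant times the right side of (4). The contribution of round $r$ to the left side of (4) is $O(G_r+\lambda^2X_r)$, so one more use of (14) completes the proof. ∎

### C. Proof of Theorem 3

Let $\Theta_r(l)$ be the data-weighted mean of $\theta_k$ over the clients attached to ES $l$, and put $\beta=1-(1-\eta)^E$. The edge models obey $x_{r+1}=M_r((1-\beta)x_r+\beta\Theta_r)$, so

$$x_r=(1-\beta)^rx_0+\sum_{s<r}\beta(1-\beta)^{r-1-s}M_{r-1}\cdots M_s\Theta_s.$$

The products approach $\mathbf 1p_s$ geometrically in $r-s$. For a periodic order, the limit $w^\circ$ therefore exists and equals the average of $p_s\Theta_s$ over a period. Also $\nabla\ell(w^\circ)=w^\circ-w^*$, where $w^*=\sum_kd_k\theta_k$.

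**The term $\rho^2$.** Let the even ESs always broadcast first, so that $N_r(l)=1+(-1)^l\rho$. Put $\theta_k=\zeta$ for the clients attached to even ESs, and $\theta_k=0$ for the others. The data share of the even cells is $y_0=(1+\rho)/2$, and $w^*=\zeta y_0$.

Under $W_r$, parity is a two-state chain with switching probabilities $2(1\mp\rho)/(3\mp\rho)$. Its second eigenvalue $\mu$ lies in $[-1/2,0]$, and its stationary mass on the even cells is $y_\infty=\frac12+\frac{\rho}{3-\rho^2}$. The total influence of the even cells $s\ge1$ rounds before the next cloud round is thus $y_s$, where

$$y_0-y_s=(1-\mu^s)(y_0-y_\infty)\ge\rho/10.$$

For $\kappa=\infty$, this influence is $y_\infty$. Since $\kappa\ge2$, we get $|w^\circ-w^*|\ge\zeta\rho/20$.

**The term $\rho^4\tau$.** Put $\tau'=\min\{\kappa,L^2\}\asymp\tau$. The preceding bound suffices unless $\rho^2\tau'\ge C_0$, where $C_0$ is a large constant. Assume this inequality.

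Let $\omega$ be the least positive multiple of $2\pi/L$ with $\omega\ge6/\sqrt\kappa$. Then $\omega\le13/\sqrt{\tau'}\le1$. For $\varphi(x)=\cos\omega x$, we have

$$W\varphi=(1-\delta)\varphi,\qquad\delta=\tfrac23(1-\cos\omega)\in[\omega^2/4,\ \omega^2/3],\qquad\kappa\delta\ge9.$$

Define $h$ on $\{0,\dots,L/2\}$ so that $h(l+1)-h(l)$ is the sign of $\varphi'(l+1/2)$, taking $+1$ at zeros. Extend it to the loop by $h(-l)=h(l)$. Use the round-robin order for $h$, and put

$$\psi_r(l)=\varphi(l)+|\varphi'(l)|\,b(h(l)+r).$$

We claim that, at every ES,

$$W_r\psi_{r-1}=(1-\delta)\psi_r+\tfrac{\rho^2}3|\varphi'|+O(\rho\omega^2).\tag{15}$$

The entries of $W_r-W$ are $O(\rho)$, and its rows sum to zero. Taylor's formula gives

$$(W_r\varphi)(l)=(1-\delta)\varphi(l)+\varphi'(l)\sum_jW_r(l,j)(j-l)+O(\rho\omega^2).$$

Suppose $\varphi'$ has a zero within distance 2 of $l$. Then $\varphi'=O(\omega^2)$ at $l$ and its neighbors, so every term containing $\varphi'$ is $O(\rho\omega^2)$ and (15) holds. Otherwise $l$ is regular, and $\varphi'(l)(j-l)=|\varphi'(l)|(h(j)-h(l))$ for $j\sim l$. Replacing $|\varphi'(j)|$ by $|\varphi'(l)|$ in $\psi_{r-1}(j)$ costs $O(\rho\omega^2)$, and Lemma 2 gives (15).

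For finite $\kappa$, fix a cloud round $r_0$. For $0\le s<\kappa$, put $P_s=p_{r_0-s}$ and $z_s=P_s\psi_{r_0-s-1}$. Since $P_0=m_{r_0}$ and $\varphi$ has mean zero, $z_0=O(\rho)$. By (15),

$$z_{s+1}=(1-\delta)z_s+\tfrac{\rho^2}3P_s|\varphi'|+O(\rho\omega^2).$$

Solving this recursion and summing gives

$$\sum_{s<\kappa}z_s\ge\frac{\rho^2}{3\delta}\sum_{s<\kappa}\big(1-(1-\delta)^{\kappa-1-s}\big)P_s|\varphi'|-C\rho\kappa.$$

Let $\bar p$ be the average of $p_r$ over a period. Average the last inequality over three consecutive cloud intervals, and use $|\varphi'|\le\omega$ and $\kappa\delta\ge9$. We obtain

$$\bar p\varphi\ge\frac{\rho^2}{3\delta}\Big(\bar p|\varphi'|-\frac\omega9\Big)-C\rho.\tag{16}$$

For $\kappa=\infty$, (16) follows by applying $p_{r+1}$ to (15) and averaging over three rounds.

Put $D=\sum_l|\bar p(l)-1/L|$. On the loop, $\cos\omega l$ has mean 0 and $|\sin\omega l|$ has mean at least $1/2$. Thus $\bar p\varphi\le D$ and $\bar p|\varphi'|\ge\omega(1/2-D)$. Now (16) gives

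$$D\ge\min\Big\{\frac14,\ \frac{\rho^2}{8\omega}-C\rho\Big\}.$$

Set $\theta_k=\zeta\operatorname{sgn}(\bar p(l)-1/L)$ for the local clients of cell $l$, and $\theta_k=0$ for the OCs. Assumption 2 holds, and $w^\circ-w^*=\zeta(D+O(\rho))$. For small $\rho$ and large $C_0$, this is at least $c\zeta\min\{1,\rho^2\sqrt{\tau'}\}$. ∎

### D. Proof of Theorem 4

A row of $\Phi_t$ is the law of a walk that uses $W_{t-1},\dots,W_0$ in this order.

**Upper bound.** Let $n=\min\{L,\lfloor c_1/\rho^2\rfloor\}$ and $T=n^2$. For small $\rho$ we have $n\ge4$. By the local limit theorem for the walk on $\mathbb Z$, there is an absolute $c_2>0$ such that $W^T(l,j)\ge c_2/n$ whenever $l$ and $j$ are within distance $4n$. Apply Theorem 1(iii) in $L^\infty$. For small enough $c_1$, every row of every admissible $T$-step product is within $c_2/4$ in $\ell^1$ of the corresponding row of $W^T$.

Divide the loop into $q=\lfloor L/n\rfloor\le1+C\rho^2L$ arcs with lengths in $[n,2n)$. After $T$ steps, a walk lies in its own arc, or in any specified adjacent arc, with probability at least $c_2/2$. After $qT$ steps, two independent walks are therefore both in the first arc with probability at least $(c_2/2)^{2q}$.

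From two points of that arc, the laws after $T$ more steps have common mass at least $c_2/2$. Thus any two walks can be coupled within $(q+1)T$ steps with probability at least $(c_2/2)^{2q+1}$. Repeating the attempt gives $T_{\rm con}\le CL^2e^{C\rho^2L}$.

**Lower bound.** The constant sequence $W_r=W$ gives $T_{\rm con}\ge cL^2$. This suffices when $\rho^2L$ is bounded, so assume that $\rho^2L$ is large.

Let $-h(l)$ be the distance from $l$ to $\{0,L/2\}$, and use the round-robin order for $h$. Put

$$Y_r=-H_r,\qquad\alpha=\rho^2/100,\qquad V_r=\cosh(\alpha Y_r).$$

For $j\sim l$ we have $|Y_{r-1}(j)-Y_r(l)|\le2$, so Taylor's formula gives

$$W_rV_{r-1}\le V_r+\alpha\sinh(\alpha Y_r)\,(W_rY_{r-1}-Y_r)+3\alpha^2V_r.$$

At regular sites, $Y_r\ge0$, so $\sinh(\alpha Y_r)\ge V_r-1$. Lemma 2 gives $W_rY_{r-1}-Y_r=-\rho^2/3$ there. Within distance 1 of $\{0,L/2\}$ we have $|Y_r|\le2$, so $V_r\le1.1$ and the right side is at most $V_r+8\alpha^2$. In both cases,

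$$W_rV_{r-1}\le(1-30\alpha^2)V_r+60\alpha^2.\tag{17}$$

Start a walk within distance $L/8$ of $0$, and stop it when it reaches distance $L/4-1$. Inequality (17) holds until it stops. By optional stopping, the probability that it stops within $t$ steps is at most

$$2\big(e^{\alpha(L/8+1)}+60\alpha^2t\big)e^{-\alpha(L/4-2)}.$$

For large $\alpha L$, this is below $1/4$ whenever $t\le c\alpha^{-2}e^{\alpha L/4}$. That range includes all $t\le c'L^2e^{\alpha L/8}$. The same argument applies near $L/2$.

Let $x=1$ within distance $L/4-1$ of $0$, and $x=-1$ elsewhere. For the stated $t$, we have $\Phi_tx>1/2$ on a quarter of the loop and $\Phi_tx<-1/2$ on another quarter. Hence two rows of $\Phi_t$ have total variation distance greater than $1/2$. Also $\|x\|=1$ and $\|Q\Phi_tx\|^2\ge1/8$. ∎

### E. Proof of Theorem 5

**(i)** Put $Y_r(l)=L-H_r(l)-\frac12\mathbf 1\{l=1\}$, and define $\alpha$ and $V_r$ as in Appendix D. The proof of (17) applies at the regular sites $3\le l\le L-2$. It also applies at $l=L-1$ and $l=L$, where $|Y_r|\le2$.

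At $l=1$ and $l=2$, the drift $W_rY_{r-1}-Y_r$ equals $-1/4+O(\rho)$ and $-1/6+O(\rho)$, respectively. Both are at most $-\rho^2/3$, so (17) holds on the whole chain. Therefore

$$p_rV_{r-1}\le(1-30\alpha^2)\,p_{r+1}V_r+60\alpha^2.$$

Periodicity gives $p_rV_{r-1}\le2$. For $l\le L-d$ we have $Y_{r-1}(l)\ge d-1$. By Markov's inequality, these cells have total influence at most $2/\cosh(\alpha(d-1))\le5e^{-\alpha d}$.

**(ii)** By independence, $\bar p$ is the stationary distribution of the birth-and-death matrix $P=\mathbb EW_r$. For $i<j$, detailed balance gives

$$\log\frac{\bar p(j)}{\bar p(i)}=\sum_{i<l<j}\log\frac{P(l,l+1)}{P(l,l-1)}+O(1).\tag{18}$$

Put $\epsilon_l=N_r(l+1)-N_r(l)$ and $X_\pm=\log(3N_r(l\pm1)/S_r(l))$. Then

$$X_+=\tfrac13(2\epsilon_l+\epsilon_{l-1})+O(\rho^2),\qquad X_-=-\tfrac13(\epsilon_l+2\epsilon_{l-1})+O(\rho^2).$$

For $X=O(\rho)$ we have $\log\mathbb Ee^X=\mathbb EX+\frac12\operatorname{Var}X+O(\rho^3)$. The $l$th term of (18) therefore equals

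$$\mathbb E\log N_r(l+1)-\mathbb E\log N_r(l-1)+\tfrac16\big(\operatorname{Var}\epsilon_l-\operatorname{Var}\epsilon_{l-1}\big)+O(\rho^3).$$

Everything except the remainder telescopes, which proves the upper bound.

For the lower bound, let ES $l+1$ always broadcast before ES $l$, except when 4 divides $l$. For those pairs, decide the order by a fair coin in every round. On a chain, any such comparisons are consistent with a broadcast order.

Away from the ends, a randomized pair has volumes $(1,1)$ or $(1+\rho,1-\rho)$, and all other volumes equal 1. The ratios $P(j,j+1)/P(j,j-1)$ for $j=l-1,\dots,l+2$ have product

$$\frac{6+4\rho}{6+\rho}\cdot\frac{2-\rho}{2}\cdot\frac{2}{2+\rho}\cdot\frac{6-\rho}{6-4\rho}=\frac{72-26\rho^2+4\rho^3}{72-26\rho^2-4\rho^3}\ge e^{\rho^3/9}.$$

There are $L/4-O(1)$ such groups of four sites. By (18), $\log(\bar p(L)/\bar p(1))\ge\rho^3L/36-C$. ∎
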